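# Avalanches in fully connected balanced networks with slow inhibition: one duration exponent and a continuum of size exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully connected network of stochastic spiking neurons, the point where inhibition balances excitation has been identified with a directed percolation (DP) critical point. That identification assumes that inhibition acts as quickly as excitation. Here we determine the avalanche exponents at the balance point when inhibition has an arbitrary time course. We work in the infinite-size limit, with no leak and with input at threshold. Excitation acts for one step, with equal or exponentially distributed weights, and inhibitory strengths have finite variance. Let $\kappa$ be the inhibitory gain times the mean inhibitory lag. If $\kappa>1$, avalanches are infinite with positive probability. If $\kappa\le1$, the duration exponent is 2 for every time course, and the linear response determines the size tail up to constants. The exponents are those of DP for $\kappa<1$. At $\kappa=1$, a power-law inhibitory tail of index $\alpha\in(1,2)$ gives size exponent $1+1/(2\alpha)$ and size–duration exponent $2\alpha$. The proofs rest on an exact solution for exponential weights.

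## Introduction

Cortical activity comes in avalanches with broadly distributed sizes $S$ and durations $T$. Three exponents summarize them:
$$P(S>s)\sim s^{1-\tau},\qquad P(T>n)\sim n^{1-\tau_t},\qquad \langle S\rangle\sim T^a .$$
A critical branching process, which is the mean-field form of DP, has $(\tau,\tau_t,a)=(3/2,2,2)$. The first measurements of $\tau$ and $\tau_t$ agreed with these values [1], while later experiments found others [2,3]. Cortex also differs from a branching process, because much of its excitation is cancelled by inhibition [4]. A basic question is therefore which exponents a balanced network can have.

Girardi-Schappo, Brochini, Costa, Carvalho and Kinouchi [5] studied a fully connected excitatory/inhibitory network. They gave mean-field and numerical evidence that its balance point is a DP critical point. In their model an inhibitory spike acts during the same single step as an excitatory one, whereas real inhibition can arrive later and last much longer. The time course of inhibition does not enter the stationary mean-field equations, so these cannot tell whether it matters. Slow inhibition also removes the usual probabilistic tools: spikes have no independent lines of descent, and the state may include the whole past.

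Here we answer the question for this network with an arbitrary inhibitory time course, under the assumptions listed in the abstract. We find exactly when the balance point is critical. Whenever it is, $\tau_t=2$. The other two exponents are not universal. When the mean lag is the largest compatible with criticality, they fill a line from $(\tau,a)=(3/2,2)$ to $(5/4,4)$, and the tail of the inhibition selects the point.

The endpoint $(5/4,4)$ has been reported in a two-population Wilson–Cowan model [6], and other mechanisms are known to change $\tau$ [7,8]. To our knowledge, the line of exponents, the invariance of $\tau_t$ under arbitrary inhibitory memory, and the exact solution are new. We present the model and results first and compare them with earlier work in the Discussion. All proofs are in the Methods.

## The model

We use the stochastic integrate-and-fire neurons of [5,9], without leak and with external input equal to the threshold $\theta>0$. There are $pN$ excitatory and $qN$ inhibitory neurons, with $0<p<1$ and $q=1-p$. Write $X_i[t]=1$ if neuron $i$ fires at time $t$, and $X_i[t]=0$ otherwise. Given the past, neurons fire independently with probabilities $\min\{1,\Gamma(V_i[t]-\theta)_+\}$, where
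$$V_i[t+1]=\Big[\theta+\frac JN\sum_{j\ \mathrm{exc}}\omega_jX_j[t]-\frac{gJ}N\sum_{j\ \mathrm{inh}}\sum_{k\ge1}\eta_{j,k}X_j[t+1-k]\Big](1-X_i[t]).\tag{1}$$
The marks $\omega_j$ and $\eta_j$ of different neurons are independent, and probabilities include the average over them. We assume the following throughout.

**(H1)** Either all $\omega_j=1$ (*equal weights*), or the $\omega_j$ are exponential with mean 1 (*exponential weights*).

**(H2)** The $\eta_j$ are copies of a nonnegative, possibly random, sequence $\eta=(\eta_1,\eta_2,\dots)$. Its mean $G_k=E\eta_k$ satisfies $\sum_kG_k=1$, and $E(\sum_k\eta_k)^2<\infty$.

**(H3)** We have $p\Gamma J>1$, and $g$ is the balance point of [5], $g_c=p/q-1/(q\Gamma J)$.

Assumption (H2) allows delays, slowly decaying currents, and strengths or time constants that vary between neurons. The static network of [5] has equal weights and $\eta=(1,0,0,\dots)$.

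Put $A=p\Gamma J$ and $B=q\Gamma J$. The excitatory gain is $A$, and by (H3) the inhibitory gain is $gB=A-1$. The mean lag of inhibition behind excitation and our control parameter are
$$\ell=\sum_k(k-1)G_k\in[0,\infty],\qquad \kappa=(A-1)\,\ell .$$
An avalanche is started by one excitatory spike at time 0 in a previously silent network.

## Results

### The large-network limit

Write the firing probability of a non-refractory neuron at time $t$ as $\min\{1,\Gamma Jz_t/N\}$, and call $z_t\ge0$ the *drive*. Let $\nu_k$ be the inhibition that spikes before time $t$ will deliver at time $t+k$. As $N\to\infty$, the pair $(z,\nu)$ becomes the following Markov chain (Methods A).

In state $(z,\nu)$, the numbers of excitatory and inhibitory spikes are independent Poisson variables with means $Az$ and $Bz$. Each spike has a fresh mark. Let $\mathcal E$ be the sum of the excitatory marks $\omega$, and $\mathcal I_k$ the sum of the inhibitory contributions $g\eta_k$. The next state is
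$$z'=(\mathcal E-\mathcal I_1-\nu_1)_+,\qquad \nu'_k=\nu_{k+1}+\mathcal I_{k+1}.\tag{2}$$
The avalanche starts at time 1 from $z_1=\omega$, $\nu=0$. Once the drive is zero it stays zero.

The size $S$ is the total number of spikes. The duration is $T=\min\{t\ge1:z_t=0\}$, which is within one of the number of nonsilent steps. All results concern this limit.

### The exact law of a surviving avalanche

Let $\Lambda(v)=A(Ee^{v\omega}-1)$ and $F_{n,0}(u)=u$. For $n\ge1$ and $1\le k\le n$, define recursively
$$\psi_n(v)=B\,E\Big[1-\exp\Big(-g\sum_{i=1}^n\eta_iF_{n-1,i-1}(v)\Big)\Big],$$
$$f_n=(\Lambda-\psi_n)^{-1},\qquad F_{n,k}=F_{n-1,k-1}\circ f_n.\tag{3}$$
The inverse function $f_n$ is well defined on $[0,\infty)$ (Methods C). Put $F_n=F_{n,n}=f_1\circ\cdots\circ f_n$.

**Theorem 1.** *Assume (H2), (H3) and exponential weights. For every $n\ge0$,*
$$P(z_{n+1}\in dy)=F_n'(1)\,e^{-yF_n(1)}\,dy\quad(y>0),\qquad P(T>n+1)=\frac{F_n'(1)}{F_n(1)}.$$

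Thus the drive of a surviving avalanche is exactly exponential at every time, whatever the memory of the inhibition. Without inhibition, this is the classical linear-fractional solution of a branching process [10].

### When the balance point is critical

The *linear response* $U_n$ solves the averaged dynamics with the rectification in (2) removed:
$$U_0=1,\qquad U_n=AU_{n-1}-(A-1)\sum_{k=1}^nG_kU_{n-k}.$$
We write $x\asymp y$ when $x/y$ stays between two positive constants.

**Theorem 2.** *Assume (H1)–(H3).*

*(a) If $\kappa>1$, then $P(T=\infty)>0$.*

*(b) If $\kappa\le1$, then for every sufficiently large constant $L$, as $n\to\infty$,*
$$P(T>n)\asymp\frac1n,\qquad P(S>n^2U_n^2)\asymp\frac1n,\qquad E[S\mid n<T\le Ln]\asymp n^2U_n^2 .$$

No regularity of $G$ is required. The invariance of $\tau_t$ comes from a sum rule. By Theorem 1, the survival probability is a logarithmic derivative of $F_n$. Since $F_{n+1}=F_n\circ f_{n+1}$,
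$$\int_{f_{n+1}(u)}^u\frac{F_n'(v)}{F_n(v)}\,dv=\log\frac{F_n(u)}{F_{n+1}(u)}.\tag{4}$$
The left side is a survival probability integrated over initial conditions. The right side is the growth rate of the surviving drive. Inhibition changes the power of $n$ at which that drive grows, but every power has a growth rate of order $1/n$.

Part (a) restricts strong coupling. For a fixed lag $\ell>0$, the balance point is critical only if $\Gamma J\le(1+1/\ell)/p$. The regime $\Gamma J\to\infty$, in which [5] recovers the classical ratio $g_c=p/q$, therefore tolerates no fixed lag. For the parameters simulated there, $p=0.8$ and $\Gamma J=10$, the condition is $\ell\le1/7$ of a time step.

### A continuum of universality classes

**Corollary 3.** *Assume (H1)–(H3). In each case of the table, $P(S>s)\asymp s^{1-\tau}$, $P(T>n)\asymp n^{1-\tau_t}$, and $E[S\mid n<T\le Ln]\asymp n^a$ for large fixed $L$.*

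| Inhibition | $U_n\asymp$ | $\tau$ | $\tau_t$ | $a$ |
|---|---|---|---|---|
| $\kappa<1$ | $1$ | $3/2$ | $2$ | $2$ |
| $\kappa=1$, $\sum_{j>k}G_j\asymp k^{-\alpha}$, $1<\alpha<2$ | $n^{\alpha-1}$ | $1+\frac1{2\alpha}$ | $2$ | $2\alpha$ |
| $\kappa=1$, $\sum_kk^2G_k<\infty$ | $n$ | $5/4$ | $2$ | $4$ |

*For every time course with $\kappa\le1$, there are $c,C>0$ with $cs^{-1/2}\le P(S>s)\le Cs^{-1/4}$ for $s\ge1$.*

The crackling relation $a=(\tau_t-1)/(\tau-1)$ holds along the whole line. Every row occurs for any $p,\Gamma,J$ satisfying (H3): mix instantaneous inhibition with a sufficiently delayed component, in the proportion that gives the required $\ell$. All these networks have the same stationary mean-field equations.

## Discussion

The DP avalanche exponents proposed in [5] hold for all $\kappa<1$ and fail for $\kappa>1$. On the boundary $\kappa=1$, the size exponents depend on the tail of the inhibition. The results also limit what slow inhibition can explain. In this model, a critical balance point never has $\tau_t\ne2$, $\tau>3/2$ or $a<2$. Measured values near $a=1.3$ [2,3] need another ingredient, such as subsampling [11].

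The closest earlier result is that of Piuvezam, Marin, Copelli and Muñoz [6]. Using simulations and scaling arguments, they found $(5/4,2,4)$ at a Hopf tricritical point of a Markovian two-population model. They also noted that $\tau_t=2$ at all their continuous transitions. Their triple is the endpoint of our line, and (4) explains the invariance in our setting.

Other known departures from $\tau=3/2$ use external drive [7], or heavy-tailed fertility and feed-forward chains of critical stages [8]. None of these is present here. For Poisson autoregressions with inhibition and memory two, Costa, Maillard and Muraro [12] classified stability away from the critical boundary. Power-law *excitation* has been studied through linear Hawkes processes [13], which retain a branching structure.

Several ingredients of the proofs have precedents. Exponential synaptic amplitudes are a known source of solvable single-neuron models [14]. Equation (10) below is a discrete Riccati–Volterra equation, like those of affine Volterra processes [15], and our upper bound for it is a Keller–Osserman argument. The recursion (3) resembles that of a spatial branching process whose particles step once backward in time or jump forward. A related link between profiles of labelled trees and a second-order Markov chain was found by Chapuy and Marckert [16], using formulas of Bousquet-Mélou and Chapuy [17].

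Our results have several limits. We take $N\to\infty$ first, and the tails are determined up to constants. We do not treat leak, sparse connectivity, slow excitation, or excitatory weights other than those in (H1). The new classes require $\kappa=1$ as well as $g=g_c$. We have not studied whether homeostatic rules like those of [5] can reach that point.

## Methods

Constants $c,C>0$ may change from line to line. Unless indicated otherwise, they depend only on the model parameters.

### A. Convergence of the finite network

Condition on a history with current drive $z$ in which $d$ neurons have fired. The marks of the other neurons have had no effect, so they are still fresh. The binomial spike counts among those neurons are within total variation $C(1+z+d)^2/N$ of the Poisson counts in (2). The probability that one of the $d$ neurons fires again is at most $d\Gamma Jz/N$.

In the limit chain, $z$ and $d$ are finite at every step. Hence, for each fixed $t$, the two processes can be coupled to agree up to time $t$ with probability tending to 1. The events $\{T>n\}$ and $\{S>s\}$ are decided in a bounded number of steps, so their probabilities converge.

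### B. The linear response

The generating function of $U$ is $1/\chi$, where
$$\chi(s)=1-As+(A-1)\sum_kG_ks^k=(1-s)\Big(1-\sum_{i\ge1}r_is^i\Big),\qquad r_i=(A-1)\sum_{k>i}G_k .$$
Note that $\sum_ir_i=\kappa$. For $\kappa\le1$, $U_n$ is therefore the mean number of renewals in $\{0,\dots,n\}$ for the possibly defective step law $r$. It is nondecreasing, and
$$1\le U_n\le n+1,\qquad U_{i+j+1}\le U_i+U_j,\qquad \sum_{i=0}^{l-1}U_i\ge\tfrac12\,lU_l.\tag{5}$$
The third bound follows by summing the second over $i+j=l-1$. Also $U_n/U_{n-1}\to1$, because the increments are at most 1 and tend to 0 if $U$ is bounded.

If $\kappa<1$, then $U_n\to1/(1-\kappa)$. If $\kappa=1$, Erickson's renewal estimate [18, Lemma 1] gives $U_n\asymp n/\sum_ir_i\min(i,n)$. This yields the second column of the table. Corollary 3 then follows from Theorem 2(b), the first bound in (5), and monotonicity of $P(S>s)$.

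### C. The exact solution

Let $\iota=\Lambda^{-1}$. We define a kernel $\pi(z,y)$ for $z,y>0$, and set it to zero for $z\le0$. For exponential weights,
$$\iota(u)=\frac u{A+u},\qquad \pi(z,y)=\sum_{k\ge1}e^{-Az}\frac{(Az)^k}{k!}\,\frac{y^{k-1}e^{-y}}{(k-1)!}.$$
For equal weights, with $y!$ defined by the gamma function,
$$\iota(u)=\log(1+u/A),\qquad \pi(z,y)=e^{-Az}\frac{(Az)^y}{y!}.$$
In both cases direct integration gives
$$\int_0^\infty e^{-uz}\pi(z,y)\,dz=\iota'(u)e^{-y\iota(u)}.\tag{6}$$

For exponential weights, $\pi(z,\cdot)$ is the density of $\mathcal E$ on $(0,\infty)$. For equal weights it interpolates the Poisson law, and its mass is again at most 1. Indeed, the mass is increasing in $z$, with derivative $Ae^{-Az}\int_{-1}^0(Az)^y/y!\,dy$. Its limit is 1, because its Laplace transform is $\iota'/\iota\sim1/u$ as $u\to0$.

The *smooth chain* is (2) with $\mathcal E$ given the density $\pi(z,\cdot)$, the remaining mass being placed at 0. For exponential weights it is the true chain. Write $P$ and $\tilde P$ for the transition operators of the true and smooth chains.

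By a *Bernstein function* we mean the Laplace exponent of a subordinator without killing. Such functions are concave, vanish at 0, and are closed under composition.

**Lemma 4.** *Let $D$ be a compound Poisson subordinator, possibly zero, with $Ee^{-vD(z)}=e^{-z\psi(v)}$ and $\psi'(0)\le A-1$. Then $f=(\Lambda-\psi)^{-1}$ is a Bernstein function with $f'(0)\le1$, and for $u,y>0$,*
$$\int_0^\infty e^{-uz}\,E\,\pi(z,y+D(z))\,dz=f'(u)e^{-yf(u)}.$$

*Proof.* The function $\Lambda-\psi$ is convex, vanishes at 0 and has slope at least 1 there. So $f$ exists and $f'(0)\le1$.

Let $\gamma$ be an independent subordinator with exponent $\iota$. Then $\pi(z,y+y')=E\pi(z-\gamma(y'),y)$, since both sides are continuous in $z$ and have the same Laplace transform by (6). Therefore
$$E\pi(z,y+D(z))=E\pi(Z(z),y),\qquad Z(z)=z-\gamma(D(z)).$$
The process $Z$ is a Lévy process with no positive jumps and positive mean. Its exponent is $\log Ee^{\lambda Z(1)}=\lambda-\psi(\iota(\lambda))$. Let $\sigma$ be the inverse of this exponent.

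We use two standard facts about such processes [19, §§3.3 and 8.4]. The function $\sigma$ is Bernstein, and
$$\int_0^\infty e^{-uz}P(Z(z)\in dw)\,dz=\sigma'(u)e^{-\sigma(u)w}\,dw\qquad(w>0).$$
By (6), the integral in the lemma is then $\sigma'(u)\,\iota'(\sigma(u))\,e^{-y\iota(\sigma(u))}$. Finally $f=\iota\circ\sigma$, because $\Lambda(\iota(\sigma))-\psi(\iota(\sigma))=u$. ∎

The lemma shows inductively that all $f_n$ and $F_{n,k}$ are Bernstein functions with slope at most 1 at 0. Indeed, if this holds at stage $n-1$, then $\psi_n$ is a compound Poisson exponent with $\psi_n'(0)\le gB=A-1$. In particular, $f_n(u)\le u$.

Let $\varphi\ge0$ be a measurable function of the drive, of polynomial growth, with $\varphi(0)=0$. Write $\hat\varphi$ for its Laplace transform. Put $\Psi_n=\tilde P^n\varphi$, extended by zero to $z<0$.

**Proposition 5.** *For $n\ge0$, $u>0$ and every nonnegative sequence $\nu$,*
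$$\int_0^\infty e^{-uz}\Psi_n(z,\nu)\,dz=F_n'(u)\,\hat\varphi(F_n(u))\,\exp\Big(-\sum_{k=1}^n\nu_kF_{n,k}(u)\Big).\tag{7}$$

*Proof.* The case $n=0$ is immediate. Assume (7) for $n-1$, and put $\rho=\Psi_{n-1}(\cdot,0)$. Because the $F_{n-1,k}$ are Bernstein, there is a random variable $\Xi(\nu)\ge0$ with Laplace transform $\exp(-\sum_{k=1}^{n-1}\nu_kF_{n-1,k})$. Adding two sequences $\nu$ corresponds to adding independent variables $\Xi$. By the induction hypothesis and uniqueness of Laplace transforms,
$$\Psi_{n-1}(z,\nu)=E\rho(z-\Xi(\nu))\quad\text{for almost every }z.$$

Now take one step of the smooth chain. Since $\mathcal E$ has a density on $(0,\infty)$ and is independent of $\mathcal I$, the exceptional null sets do not matter. We obtain
$$\Psi_n(z,\nu)=\int_0^\infty\rho(w)\,E\,\pi(z,w+\zeta+D(z))\,dw,\tag{8}$$
where
$$\zeta=\nu_1+\Xi(\nu_2,\nu_3,\dots),\qquad D(z)=\mathcal I_1+\Xi(\mathcal I_2,\mathcal I_3,\dots)$$
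are independent. By (3), $Ee^{-vD(z)}=e^{-z\psi_n(v)}$.

By Lemma 4, the Laplace transform of (8) is $f_n'(u)\,\hat\rho(f_n(u))\,Ee^{-\zeta f_n(u)}$. By the chain rule and (3), this is the right side of (7). ∎

For exponential weights the initial drive has density $e^{-z}$. Theorem 1 is therefore (7) with $u=1$ and $\nu=0$.

### D. Growth of the drive and the sum rule

In Sections D–F we assume $\kappa\le1$. Put
$$\Theta_n=\frac1{(n+1)U_n^2}.$$

**Lemma 6.** *Uniformly in $n\ge0$ and $0<u\le1$,*
$$F_n(u)\asymp\min\{u/U_n,\ \Theta_n\}.\tag{9}$$

*Proof.* The case $n=0$ is trivial. Fix $n\ge1$ and set $b_j=F_{n,n-j}(u)$. Then $F_n(u)=b_0\le b_1\le\dots\le b_n=u$ and $b_{j-1}=f_j(b_j)$. By (3),
$$b_j=Ab_{j-1}-(A-1)\sum_{k=1}^jG_kb_{j-k}+Q_j,$$
where
$$Q_j=\Lambda(b_{j-1})-Ab_{j-1}+B\,E[e^{-\beta_j}-1+\beta_j],\qquad \beta_j=g\sum_{k=1}^j\eta_kb_{j-k}.$$
We have $\beta_j\le gb_{j-1}\sum_k\eta_k$. Also $\Lambda(b_{j-1})\le1+B$, which keeps $b_{j-1}$ in a compact interval on which $\Lambda$ is smooth. Using (H2) and solving the linear part, we get
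$$b_j=b_0U_j+\sum_{i=1}^jU_{j-i}Q_i,\qquad \tfrac12b_{i-1}^2\le Q_i\le C_0b_{i-1}^2.\tag{10}$$

*Lower bound.* If $4C_0b_0nU_n^2>1$, then $b_0\ge c\Theta_n$. Otherwise, induction in (10) gives $b_j\le2b_0U_j$ for all $j\le n$, so $b_0\ge u/(2U_n)$.

*Upper bound.* Equation (10) gives $b_0\le b_j/U_j$ for each $j$, and in particular $b_0\le u/U_n$. For $1\le d\le n$, put $y(d)=d\,U_d\,b_{n-d}$. For $d\ge2$, let $d'=\lfloor d/2\rfloor$ and $l=d-d'$. By (10) and (5),
$$b_{n-d'}\ge\tfrac14\,lU_l\,b_{n-d}^2 .$$
Since $d'\ge d/3$, $l\ge d/2$ and $U_l\ge U_{d'}\ge U_d/2$, we get $y(d')\ge y(d)^2/96$.

If some $y(d)$ exceeded 96, iteration would give $y(1)>96$. But $y(1)\le2$, so $y(d)\le96$ for all $d$. Taking $d=\lceil n/2\rceil$ gives $b_0\le b_{n-d}/U_{n-d}\le C\Theta_n$. ∎

We need three facts about the maps $f_n$, for $0<u\le1$.

- By induction in (3), $\psi_n\le\psi_{n+1}$ and $f_n\le f_{n+1}$. Let $f_\infty=\lim f_n$.
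- Since $U$ is nondecreasing, (10) gives $u-f_n(u)\ge Q_n\ge f_n(u)^2/2$. Hence $u-f_\infty(u)\ge u^2/8$.
- Linearizing (10) gives $f_n'(0)=U_{n-1}/U_n$, which tends to 1. Since $f_n(u)\le f_\infty(u)\le u$, we have $f_\infty(u)/u\to1$ as $u\to0$.

Let $h_n=F_n'/F_n$. By (7), it is the Laplace transform, in the initial drive, of the probability that the smooth chain survives $n$ steps. It is therefore nonincreasing both in $n$ and in its argument. Put
$$M_n(u)=\int_{f_\infty(u)}^uh_n(v)\,dv.$$

**Lemma 7.** *With constants independent of $u\in(0,1]$,*
$$M_n(u)\le\frac C{n+1},\qquad h_n(u)\le\frac C{u^2(n+1)},\qquad\liminf_{n\to\infty}nM_n(u)\ge c.$$

*Proof.* By monotonicity, (4), (9) and (5),
$$(n+1)M_{2n}(u)\le\sum_{j=n}^{2n}M_j(u)\le\log\frac{F_n(u)}{F_{2n+1}(u)}\le C.$$
This gives the first bound. The second follows from $M_n(u)\ge h_n(u)u^2/8$.

By (9), there is an integer $L$, independent of $u$, such that $\log(F_n(u)/F_{Ln}(u))\ge1$ for $n\ge1/u$. Sum (4) over the indices $n,\dots,Ln-1$. The first term is the largest, so
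$$\int_{f_{n+1}(u)}^uh_n(v)\,dv\ge\frac1{Ln}.$$
The part of this integral below $f_\infty(u)$ is at most $(f_\infty(u)-f_{n+1}(u))\,h_n(f_1(u))$, which is $o(1/n)$ for fixed $u$. ∎

### E. From the smooth chain to the network

We use two kinds of test function, each with its own scale $\varepsilon_n$:
$$\varphi_Y(y)=e^{-y/Y}\mathbf 1_{y>0}\quad(1\le Y\le\infty),\qquad \varepsilon_n=\frac{\min(1,Y\Theta_n)}{n+1};$$
$$\varphi(y)=y,\qquad \varepsilon_n=U_n^2 .$$
In both cases $\varepsilon_0=1$ and $\varepsilon_{n-1}\le C\varepsilon_n$. Constants below do not depend on $Y$.

**Lemma 8.** *For these test functions, all $n\ge0$ and all states,*
$$\Psi_n(z,\nu)\le C(1+z)^3\varepsilon_n,\qquad |(P-\tilde P)\Psi_n(z,\nu)|\le C(1+z)^{-1/2}\,\varepsilon_n\mathbf 1_{z>0}.$$

*Proof. First bound.* By (7) and Lemmas 6 and 7,
$$\int_0^\infty e^{-uz}\Psi_n(z,\nu)\,dz\le Cu^{-3}\varepsilon_n\qquad(0<u\le1).\tag{11}$$
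For equal weights, Stirling's formula gives
$$\sup_{y>0}\pi(z,y)\le C(1+z)^{-1/2}.\tag{12}$$

Take $u=1/(2+z)$. Then $\pi(z,y)\le Ce^{-uy}$. For equal weights this follows from (12) and $\pi(z,y)e^{uy}=e^{Az(e^u-1)}\pi(ze^u,y)$. For exponential weights, a termwise bound gives $\pi(z,y)e^{uy}\le e^{Azu/(1-u)}$.

For $n\ge1$, insert this estimate in
$$\Psi_n(z,\nu)=E\int_0^\infty\pi(z,y)\,\Psi_{n-1}(y-\mathcal I_1-\nu_1,\nu')\,dy$$
and use (11). This proves the first bound, which is trivial for $n=0$.

*Second bound.* Only equal weights and $z>0$ need attention. Condition on $\mathcal I$, and put $\zeta=\mathcal I_1+\nu_1\ge0$ and $R(w)=\Psi_n(w,\nu')$. We must bound
$$\sum_{k\ge1}\pi(z,k)R(k-\zeta)-\int_0^\infty\pi(z,y)R(y-\zeta)\,dy.\tag{13}$$
We first show that both factors are smooth.

For $n\ge1$, conditioning on the first step writes $R(w)$ as a nonnegative mixture of functions $w^be^{-(A+B)w}$, $b\ge0$. So $R$ is holomorphic on $\operatorname{Re}w>0$, with
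$$|R(w)|\le e^{(A+B)(|w|-\operatorname{Re}w)}R(|w|).$$
On the disc of radius $\sqrt{w_0}/2$ about a real point $w_0\ge1$, we have $|w|-\operatorname{Re}w\le1/4$. The first bound and Cauchy's estimate give
$$|R^{(j)}(w)|\le C_j\,\varepsilon_n\,w^{3-j/2}\qquad(w\ge1).$$
This also holds for $n=0$, by Cauchy's estimate applied to the test function itself.

Next, the product formula for the gamma function gives $|(x+ib)!|\ge x!\,e^{-b^2/(2x)}$ for $x>0$. By (12) and Cauchy's estimate on discs of radius $\sqrt y/2$,
$$|\partial_y^j\pi(z,y)|\le C_j(1+z)^{-1/2}y^{-j/2}\qquad(y\ge1).$$

With a fixed smooth cutoff, write $R=R_0+R_1$, where $R_0$ is supported in $[0,2]$ and $R_1$ is smooth and supported in $[1,\infty)$. By (12), $R_0$ contributes at most $C\varepsilon_n(1+z)^{-1/2}$ to (13).

For $R_1$, put $\Omega(y)=\pi(z,y)R_1(y-\zeta)$, a smooth and rapidly decreasing function. By the Euler–Maclaurin formula, its sum and integral differ by at most $C\int|\Omega^{(10)}|$. Since $y\ge w:=y-\zeta\ge1$ on its support, Leibniz's rule gives
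$$|\Omega^{(10)}(y)|\le C\varepsilon_n(1+z)^{-1/2}w^{-2}.$$
This is integrable in $w$, which completes the proof. ∎

Start the true chain at time 1 from a finite measure $\mu$ of mass $|\mu|$, and put
$$e_t=E_\mu[(1+z_t)^{-1/2};\,z_t>0].$$
The identity $P^n-\tilde P^n=\sum_{t=1}^nP^{t-1}(P-\tilde P)\tilde P^{n-t}$ and Lemma 8 give
$$\Big|E_\mu\varphi(z_{n+1})-\int\Psi_n\,d\mu\Big|\le C\sum_{t=1}^ne_t\,\varepsilon_{n-t}.\tag{14}$$
The next lemma controls these errors. Put $K_\beta=\sum_tt^\beta e_t$.

**Lemma 9.** *Suppose $\int\Psi_n\,d\mu\le H\varepsilon_n$ for all $n$ and all $\varphi_Y$. Then for every $\delta>0$,*
$$K_0\le\delta H+C_\delta|\mu|,\qquad K_{1/4}\le C(H+|\mu|).$$
*Moreover, for $n\ge1$,*
$$\sum_{j=n}^{2n}\Big|E_\mu\varphi_Y(z_{j+1})-\int\Psi_j\,d\mu\Big|\le CK_0\min(1,Y\Theta_n)+CK_{1/4}\,n^{-1/5}.\tag{15}$$

*Proof.* Let $\beta\in\{0,1/4\}$. Cut all sums over $t$, including $K_\beta$, at a common finite time, to be removed once the bounds are obtained. Since $\Theta_r\le1/(r+1)$, we have $\sum_r(r+1)^\beta\varepsilon_r\le CY^{1/4}$. Using $t+r+1\le2t(r+1)$ in (14), we obtain
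$$\sum_tt^\beta P_\mu(0<z_t\le Y)\le C(H+K_\beta)Y^{1/4}.$$

From a drive at most $Y_0$, the avalanche ends at the next step with probability at least $e^{-AY_0}$. Hence $P_\mu(0<z_t\le Y_0)\le e^{AY_0}P_\mu(T=t+1)$. Split the larger drives into the ranges $(2^iY_0,2^{i+1}Y_0]$. This gives
$$K_\beta\le e^{AY_0}E_\mu T^\beta+CY_0^{-1/4}(H+K_\beta).$$
For large $Y_0$, the last $K_\beta$ can be absorbed on the left. With $\beta=0$, this proves the bound on $K_0$.

By (14) with $Y=\infty$,
$$E_\mu T^{1/4}\le|\mu|+\sum_{n\ge0}(n+1)^{-3/4}P_\mu(z_{n+1}>0)\le|\mu|+C(H+K_0).$$
Taking $\beta=1/4$ now proves the bound on $K_{1/4}$.

For (15), sum (14) over the indices $n,\dots,2n$. By (5), times $t\le n/2$ contribute at most $CK_0\min(1,Y\Theta_n)$. Later times contribute at most $C\log(n+2)\sum_{t>n/2}e_t\le CK_{1/4}n^{-1/5}$. ∎

### F. Durations and sizes: proof of Theorem 2(b)

*Upper bounds.* For a point mass at $(z,\nu)$, Lemma 8 allows $H=C(1+z)^3$. Monotonicity in time and (15) with $Y=\infty$ give
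$$P_{z,\nu}(T>n)\le C(1+z)^3/n.\tag{16}$$
For the avalanche, $E\omega^3<\infty$, so $H$, $K_0$ and $K_{1/4}$ are finite and $P(T>n)\le C/n$.

Equation (14) with $\varphi(y)=y$ gives $Ez_{n+1}\le CU_n^2$. The number $S_n$ of spikes up to time $n$ therefore satisfies
$$ES_n\le CnU_n^2.\tag{17}$$
Consequently,
$$P(S>n^2U_n^2)\le P(T>n)+\frac{ES_n}{n^2U_n^2}\le\frac Cn .$$

*Lower bound on durations.* For $0<u\le1$, let $\mu_u$ have $\nu=0$ and drive density $\int_{f_\infty(u)}^ue^{-vz}\,dv$. Its mass is $\log(u/f_\infty(u))$, which tends to 0 with $u$. For $\varphi_Y$, equation (7) and Lemmas 6 and 7 give
$$\int\Psi_n\,d\mu_u=\int_{f_\infty(u)}^u\frac{F_n'(v)}{F_n(v)+1/Y}\,dv\le C\varepsilon_n,$$
with $C$ independent of $u$. By Lemma 9, $K_0\to0$ as $u\to0$.

For $Y=\infty$, the last integral is $M_n(u)$. By Lemma 7 and (15),
$$\liminf_{n\to\infty}\sum_{j=n}^{2n}P_{\mu_u}(T>j+1)\ge c-CK_0,$$
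with $c,C$ independent of $u$. Fix $u$ so that the right side is positive. Then $P_{\mu_u}(T>n)\ge c/n$ for large $n$.

To transfer this bound to the avalanche, let $\mathcal N$ be the number of spikes at time 1. When $\nu=0$, the conditional law of the state at time 2 given $\mathcal N=j$ does not depend on $z_1$. By (16),
$$P(T>n\mid\mathcal N=j)\le C(1+j)^3/n .$$
Under $\mu_u$, $\mathcal N$ has a finite third moment. So a fixed finite set of values of $j$ already contributes at least $c/(2n)$ to $P_{\mu_u}(T>n)$. Each of these values has positive probability for the avalanche. Hence $P(T>n)\ge c/n$.

*Lower bound on sizes.* Take $Y=\delta/\Theta_n$, which is at least 1 for large $n$. By (15), applied to the avalanche,
$$\sum_{j=n}^{2n}P(0<z_{j+1}\le Y)\le C\delta+o(1),$$
whereas $\sum_{j=n}^{2n}P(z_{j+1}>0)\ge c$. Fix $\delta$ small, and let $\mathcal M$ count the $j\in[n,2n]$ with $z_{j+1}>Y$. Then $E\mathcal M\ge c_1>0$ for large $n$.

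The count $\mathcal M$ is at most $n+1$ and vanishes unless $T>n$. Therefore
$$c_1\le c_2n\,P(T>n)+(n+1)P(\mathcal M>c_2n).$$
For small $c_2$, this gives $P(\mathcal M>c_2n)\ge c/n$. On that event,
$$\sum_{t\le2n+1}z_t\ge s:=c_2\delta\,n^2U_n^2 .$$

Given the past, the number $\mathcal N_t$ of spikes at time $t$ is Poisson with mean $\Gamma Jz_t$. So
$$\exp\sum_{t=1}^{2n+1}\big[(1-e^{-1})\Gamma Jz_t-\mathcal N_t\big]$$
has mean 1. By Markov's inequality, the probability that $\sum_{t\le2n+1}z_t\ge s$ while $S\le\Gamma Js/2$ is at most $e^{-cs}=o(1/n)$. We conclude that
$$P(T>n,\ S\ge cn^2U_n^2)\ge c/n.\tag{18}$$
Replacing $n$ by a large fixed multiple of $n$ gives $P(S>n^2U_n^2)\ge c/n$.

*Size against duration.* For large $L$, the probability $P(T>Ln)\le C/(Ln)$ is at most half the right side of (18). Hence $P(n<T\le Ln)\asymp1/n$ and $E[S;\,n<T\le Ln]\ge cnU_n^2$. The matching upper bound follows from (17) and (5). Dividing gives the conditional mean. ∎

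### G. Runaway avalanches: proof of Theorem 2(a)

Let $\kappa>1$. There is $s\in(0,1)$ with $\sum_ir_is^i=1$. The law $(r_is^i)$ has finite mean, and it is aperiodic because $r_1>0$. The renewal theorem gives $U_n\asymp s^{-n}$.

Start from $(x,0)$. Let $\xi_{t,k}$ be the net input sent by the spikes at time $t$ to time $t+k$, minus its conditional mean. By (H1) and (H2), its conditional variance is at most $Cz_t$. Let $n_*$ be the first $n$ with $|z_n-xU_{n-1}|>xU_{n-1}/2$. No rectification occurs before $n_*$, so for $n\le n_*$,
$$z_n=\Big(xU_{n-1}+\sum_{t+k\le n}U_{n-t-k}\,\xi_{t,k}\Big)_+ .$$
If $n_*<\infty$, it follows that
$$\sum_{t<n_*}\sum_{k\ge1}s^{t+k}|\xi_{t,k}|\ge cx .$$
Before $n_*$ we have $z_t\le Cxs^{-t}$, so this sum has mean at most $C\sqrt x$. Thus $P(n_*<\infty)\le C/\sqrt x$, and for large $x$ the activity never ends with probability at least $1/2$.

With positive probability, the avalanche has no inhibitory spike at time 1 and reaches such a state at time 2. Hence $P(T=\infty)>0$. ∎

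## References

1. J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).
2. N. Friedman et al., Phys. Rev. Lett. **108**, 208102 (2012).
3. A. J. Fontenele et al., Phys. Rev. Lett. **122**, 208101 (2019).
4. N. Brunel, J. Comput. Neurosci. **8**, 183 (2000).
5. M. Girardi-Schappo, L. Brochini, A. A. Costa, T. T. A. Carvalho and O. Kinouchi, *Self-organized critical balanced networks: a unified framework*, arXiv:1906.05624.
6. H. C. Piuvezam, B. Marin, M. Copelli and M. A. Muñoz, *Unconventional criticality, scaling breakdown, and diverse universality classes in the Wilson-Cowan model of neural dynamics*, arXiv:2301.06839.
7. A. Das and A. Levina, *Critical neuronal models with relaxed timescales separation*, arXiv:1808.04196.
8. D. Sornette, E. Lippiello and G. Petrillo, *Directed cascades generate new critical universality classes*, arXiv:2608.21421.
9. A. Galves and E. Löcherbach, J. Stat. Phys. **151**, 896 (2013).
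10. T. E. Harris, *The Theory of Branching Processes* (Springer, 1963).
11. T. T. A. Carvalho et al., Front. Neural Circuits **14**, 576727 (2021).
12. M. Costa, P. Maillard and A. Muraro, *(Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two*, arXiv:2305.08498.
13. T. Jaisson and M. Rosenbaum, Ann. Appl. Probab. **26**, 2860 (2016).
14. M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).
15. E. Abi Jaber, M. Larsson and S. Pulido, Ann. Appl. Probab. **29**, 3155 (2019).
16. G. Chapuy and J.-F. Marckert, *Note on the density of ISE and a related diffusion*, arXiv:2210.10159.
17. M. Bousquet-Mélou and G. Chapuy, Electron. J. Combin. **19**(3), P46 (2012).
18. K. B. Erickson, Trans. Amer. Math. Soc. **185**, 371 (1973).
19. A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed. (Springer, 2014).
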